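\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\fro}[1]{\|#1\|_{\mathrm F}}
\newcommand{\op}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\nuc}[1]{\|#1\|_{*}}
\newcommand{\one}{\mathbf 1}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Fit}{\operatorname{Fit}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\title{Universal Latent Space Model Fitting at a Nearly Parametric Rate\\ via Recursive Spectral Splitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
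Latent space models describe a network through unobserved node positions and a kernel that turns positions into log-odds of connection.
Ma and Ma showed that low rank methods can fit such models, with degree parameters and an edge covariate, when the kernel is unknown.
Their error bound pays for this universality with a mis-specification term.
We prove that for the distance model this term costs their convex estimator a power of the average degree, and we give a polynomial time estimator that avoids the cost.
The estimator splits the network recursively into overlapping parts and uses low rank fits between the parts.
Its error is governed by the ranks of blocks of well separated nodes, in place of the spectrum of the whole kernel matrix.
For Euclidean and hyperbolic distance models, among others, it attains the minimax rate up to logarithmic factors.
The latent positions may be any points of a bounded set, the covariate matrix is arbitrary, and neither the kernel nor the latent dimension is supplied to the method.
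\end{abstract}

\section{Introduction}

Connections in a network often reflect similarities between nodes that are not recorded in the data.
Latent space models \cite{hoff} express this by giving node $i$ a position $z_i\in\mathbb R^d$.
With degree parameters and an observed symmetric covariate matrix $X$ with zero diagonal, the adjacency matrix $A$ has zero diagonal and, for $i<j$,
\begin{equation}\label{eq:model}
A_{ij}=A_{ji}\stackrel{ind.}{\sim}\mathrm{Bernoulli}(P_{ij}),\qquad
\operatorname{logit}(P_{ij})=\Theta_{ij}=\alpha_i'+\alpha_j'+\beta X_{ij}+\ell(z_i,z_j).
\end{equation}
The best known example is the distance model, $\ell(x,y)=-\|x-y\|$.
In applications the kernel $\ell$ is rarely known.

Ma and Ma \cite{mama} (see also \cite{mmy}) proposed fitting methods that do not need $\ell$.
Let $J=I_n-\one\one^\top/n$, $L=(\ell(z_i,z_j))$ and $G=JLJ$.
After the row and column means of $L$ are moved into the degree parameters,
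\begin{equation}\label{eq:Theta}
\Theta=\alpha\one^\top+\one\alpha^\top+\beta X+G.
\end{equation}
They assume the Schoenberg condition, under which $G$ is positive semi-definite for every choice of positions.
Suppose that $-M_1\le\Theta_{ij}\le-M_2\le0$, that $ne^{-M_2}\ge\log n$, and that the stable rank of $X$ is at least a large multiple of $k$.
Their Theorem 4.3 states that a trace penalized likelihood estimator satisfies, with high probability,
\begin{equation}\label{eq:old}
\fro{\wh\Theta^{\rm cvx}-\Theta_\star}^2\le C\big(e^{2M_1-M_2}nk+e^{M_1-M_2/2}\sqrt n\,\nuc{\bar G_k}\big).
\end{equation}
Here a star marks a true parameter, and $\bar G_k$ is $G_\star$ minus its best rank $k$ approximation.
Their Theorem 4.4 is a companion result for projected gradient descent.

The distance kernel has a kink at $x=y$, so its eigenvalues decay only polynomially.
The right side of \eqref{eq:old} then exceeds the parametric order by a power of the average degree, although the model has only $O(n)$ parameters.
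This raises two questions.
\begin{itemize}
\item Does the estimator really lose this factor, or only its analysis?
\item Can a polynomial time method reach the parametric rate without knowing the kernel?
\end{itemize}

\subsection{Main contributions}
We answer both questions for kernels of bounded size.
\begin{enumerate}
\item We construct a polynomial time estimator whose only inputs are $A$ and $X$.
If the metric that $G_\star$ induces on the nodes has bounded doubling dimension, then
\[
\fro{\wh\Theta-\Theta_\star}^2\le \mathrm{polylog}(n)\cdot\min_{k\ge1}\big\{e^{M_1}nk+n^2\delta_k^2\big\}.
\]
The quantity $\delta_k$ is the error of rank $k$ approximation on blocks of \emph{well separated} nodes.
It is not affected by a singularity of the kernel on the diagonal.
In addition, $e^{M_1}$ replaces $e^{2M_1-M_2}$, and there is no condition on $X$.

\item For a class of kernels that includes $-\|x-y\|^q$ with $0<q\le2$, the exponential and Gaussian kernels and minus the hyperbolic distance, the bound becomes $e^{M_1}n\,\mathrm{polylog}(n)$.
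It holds for every configuration of positions in a bounded set, and it is minimax optimal up to the logarithmic factor.

\item We show that the convex estimator of \cite{mama} cannot attain this rate with any penalty level at or above the one its theory prescribes.
For the distance model with expected degrees of order $n\rho$, its worst case mean squared error is at least of order $(n\rho)^{-(d+2)/(2d+2)}$.
Ours is at most $(n\rho)^{-1}\mathrm{polylog}(n)$.
For dense networks with planar positions, the exponent of $n$ improves from $-2/3$ to $-1$.
\end{enumerate}

\subsection{Other related works}
Later theory for \eqref{eq:Theta} has given uniform error bounds, limit distributions and adaptive algorithms when $G$ has exactly low rank \cite{li,tian}.
For unknown kernels, the standard polynomial time method is singular value thresholding \cite{chatterjee}.
Xu \cite{xu} proved that its mean squared error is at most of order $(n\rho)^{-2p/(2p+d)}$ for $p$-smooth graphons and $\log^d(n\rho)/(n\rho)$ for analytic ones.
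These results need smoothness across the diagonal.
We obtain both rates, up to logarithms, from smoothness away from the diagonal and a nondegeneracy condition.

Giraud, Issartel and Verzelen \cite{giraud} locate nearly equispaced points on a circle at the optimal rate under an unknown affinity function.
Huang, Jiradilok and Mossel \cite{hjm1,hjm2} recover pairwise distances when the points are sampled from a regular measure and the connection probability is monotone in the distance.
Recovery of the latent geometry is a different goal from ours, and these papers rely on the points being well spread.
We know of no earlier polynomial time estimator with a nearly parametric rate for the distance model with degree parameters and arbitrary positions.

Several ingredients of our method are borrowed.
The low rank of well separated blocks underlies the fast multipole method \cite{greengard} and hierarchical matrices \cite{hackbusch}, and has been used for covariance estimation with known locations \cite{armstrong}.
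Yu et al.\ \cite{yu} compress a noiseless positive definite matrix by clustering in the metric that the matrix itself induces.
Splits with overlap come from spill trees \cite{liu}, and the adaptation of projection trees to intrinsic dimension is studied in \cite{dasgupta,verma}.
For networks, recursive spectral splitting appears in \cite{hcd} and localized spectral embedding in \cite{sansford}.
Our fit on one block is a weighted variant of the convex program in \cite{mama}, and its analysis follows \cite{negahban,mama}.
The new step is to show that a suitable hierarchy can be learned from one sparse network, and that the misplaced nodes cost no more than the parametric rate, up to logarithms.

\subsection{Organization}
Section \ref{sec:model} defines the model classes and Section \ref{sec:fit} describes the estimator.
Upper and lower bounds are stated in Section \ref{sec:theory}, and their limitations are discussed in Section \ref{sec:discuss}.
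Section \ref{sec:proof} proves the theorems.
The appendix proves two lemmas about kernels.

\paragraph{Notation}
The Frobenius, operator and nuclear norms are $\fro{\cdot}$, $\op{\cdot}$ and $\nuc{\cdot}$, and $\|\cdot\|_\infty$ is the largest absolute entry.
We write $B_{i*}$ for a row and $B_{I\times I'}$ for a block of $B$.
For symmetric $B$, let $|B|=(B^2)^{1/2}$.
The all-one vector $\one$ and the centering matrix $J$ take their size from the context.
The point of $[a,b]$ nearest to $x$ is $[x]_a^b$, and this operation acts entrywise on matrices.
Throughout, $n\ge3$ and $\Lambda=\lceil\log n\rceil$.

\section{Latent space models}\label{sec:model}

\subsection{Parameter space and separated blocks}
For $M\ge0$ and $K\ge1$, let $\mathcal F(n,M,K,X)$ be the set of matrices \eqref{eq:Theta} with
\[
G\succeq0,\quad JG=G,\quad \max_iG_{ii}\le K,\quad 2\|\alpha\|_\infty+\|\beta X\|_\infty\le M,\quad \max_{i\ne j}\Theta_{ij}\le0 .
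\]
Every member of the class $\mathcal F_g(n,M_1,M_2,X)$ of \cite{mama} with $\max_iG_{ii}\le K$ lies in $\mathcal F(n,M_1,K,X)$.
We treat $K$ as a constant, while $M$ and $X$ may depend on $n$.
Thus the network may be sparse, and its degrees may differ by powers of $n$.

The matrix $G$ induces the pseudo-metric $d_G(i,j)=(G_{ii}+G_{jj}-2G_{ij})^{1/2}$.
Diameters of sets of nodes refer to $d_G$, and $d_G(I,I')$ is the smallest distance between a node of $I$ and a node of $I'$.

\begin{assumption}\label{ass:dim}
For some $\gamma\ge0$ and all $\theta\in(0,1]$, every $I\subset[n]$ can be partitioned into at most $K\theta^{-\gamma}$ sets of diameter at most $\theta\diam(I)$.
\end{assumption}

This is a bound on covering numbers only.
It allows clusters at many scales, isolated points and repeated points.
Call a pair of nonempty sets $(I,I')$ \emph{separated} if $d_G(I,I')>K\diam(I)$, and define
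\begin{equation}\label{eq:delta}
\delta_k^2=\delta_k^2(G)=\max_{(I,I')\ \text{separated}}\ \min_{\operatorname{rank}(B)\le k}\frac{\fro{G_{I\times I'}-B}^2}{|I|\,|I'|},
\end{equation}
with $\delta_k=0$ if no pair is separated.

\subsection{Kernels that are smooth off the diagonal}
Let $\mathcal Z\subset\mathbb R^d$ be bounded, and let the symmetric kernel $\ell$ satisfy the Schoenberg condition on $\mathcal Z$.
We consider the following conditions, with constants $q\in(0,2]$ and $K_0\ge1$.
\begin{itemize}
\item[(R1)] $K_0^{-1}\|x-y\|^q\le\ell(x,x)+\ell(y,y)-2\ell(x,y)\le K_0\|x-y\|^q$ for $x,y\in\mathcal Z$.
\item[(R2)] For distinct $x_0,y\in\mathcal Z$ and $R=\|x_0-y\|/K_0$, there is a holomorphic function on $\{x\in\mathbb C^d:\|x-x_0\|_\infty<R\}$, bounded by $K_0$, that equals $\ell(\cdot,y)$ at the points of $\mathcal Z$ in this set.
\item[(R2$_p$)] The same holds with a $C^p$ function on the real cube $\{\|x-x_0\|_\infty<R\}$, where $p\ge1$ is an integer and the bound is replaced by the bound $K_0R^{-p}$ on all partial derivatives of order $p$.
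\end{itemize}
The kernel need not be a function of a distance.

\begin{lemma}\label{lem:kernel}
Under (R1) there are constants $K$ and $C$, not depending on $n$ or on $z_1,\dots,z_n\in\mathcal Z$, such that $G=JLJ$ has $\max_iG_{ii}\le K$ and satisfies Assumption \ref{ass:dim} with $\gamma=2d/q$. Moreover:
\begin{enumerate}
\item under (R2), $\delta_k\le1/n$ for some $k\le C(\log n)^d$;
\item under (R2$_p$), $\delta_k\le Ck^{-p/d}$ for all $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:examples}
The Schoenberg condition, (R1) and (R2) hold for the following kernels, where $a,b>0$:
\begin{enumerate}
\item $-\|x-y\|^q$ with $0<q\le2$, $a e^{-b\|x-y\|}$, $a e^{-b\|x-y\|^2}$ and $x^\top y$, on any bounded set;
\item minus the hyperbolic distance, on any compact subset of the Poincar\'e ball.
\end{enumerate}
\end{lemma}

\section{A recursive model fitting method}\label{sec:fit}

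Set $T=\Lambda^3$, $N=T+1$ and $\epsilon=\Lambda^{-4}$.
Give the unordered pairs of nodes independent labels $\xi_{ij}=\xi_{ji}$, uniform on $\{0,\dots,2N-1\}$, and define the folds
\[
A^{(t)}_{ij}=2N A_{ij}\,1\{\xi_{ij}=t\},\qquad 0\le t\le T.
\]
Fold $0$ gives a pilot estimate and fold $t\ge1$ is used at depth $t$ of the recursion.
Pairs with $\xi_{ij}\ge N$ are kept for validation.
We first describe the fit for given trial values $b$ of $\beta$ and $\bar M$ of $M$.

\subsection{Fitting one block via weighted penalized likelihood}
Let $D_i=\sum_jA^{(0)}_{ij}e^{-bX_{ij}}$ and $\wt\alpha_i=\log D_i-\frac12\log\sum_jD_j$, with $\wt\alpha=0$ if some $D_i$ vanishes.
The pilot is $\wt\Theta=\wt\alpha\one^\top+\one\wt\alpha^\top+bX$, and we estimate a correction $\Gamma$ to it.
Put $Y^{(t)}_{ij}=e^{-\wt\Theta_{ij}}A^{(t)}_{ij}$, $f_{ii}(x)=x$, and
\[
f_{ij}(x)=\frac1{1+e^{\wt\Theta_{ij}}}+\int_0^x\Big[\frac{e^y}{(1+e^{\wt\Theta_{ij}+y})^2}\Big]_{1/\Lambda}^{\Lambda}dy\qquad(i\ne j).
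\]
We write $f(\Gamma)=(f_{ij}(\Gamma_{ij}))$.
Every $f_{ij}$ has derivative in $[1/\Lambda,\Lambda]$.
If $i\neq j$ and the truncation is inactive between $0$ and $x$, then $f_{ij}(x)=e^{-\wt\Theta_{ij}}\sigma(\wt\Theta_{ij}+x)$, where $\sigma$ is the logistic function.
With $F_{ij}'=f_{ij}$, consider on a block $I\times I'$ the program
\begin{equation}\label{eq:program}
\min_{\Gamma}\ \sum_{i\in I,\,j\in I'}\big\{F_{ij}(\Gamma_{ij})-Y^{(t)}_{ij}\Gamma_{ij}\big\}+\lambda\nuc\Gamma .
\end{equation}
Apart from the truncation and the diagonal, the loss is the logistic loss with weights $e^{-\wt\Theta_{ij}}$.
The weights even out its curvature.
Let $\Fit(I,I',t,\lambda)$ be the result of $\Lambda^4$ steps, started at zero, of
\begin{equation}\label{eq:prox}
\Gamma\leftarrow\mathcal S_{\lambda/\Lambda}\big(\Gamma-(f(\Gamma)-Y^{(t)}_{I\times I'})/\Lambda\big),
\end{equation}
where $\mathcal S_x$ soft-thresholds singular values at $x$.
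The result is symmetric when $I=I'$.

\subsection{Recursive splitting}

\begin{algo}[Recursive fit for given $b$ and $\bar M$]\label{alg:tree}
Run the following steps on $(S,t)=([n],1)$.
\begin{enumerate}
\item Let $m=|S|$. If $m\le e^{\bar M}$, record the zero matrix on $S\times S$ and return.
\item Let $\lambda=\Lambda^5(me^{\bar M})^{1/2}$, $\wh\Gamma=\Fit(S,S,t,\lambda)$ and $\wh G=J\wh\Gamma J$.
Let $\mu$ be the largest eigenvalue of $\wh G$ and $v$ a corresponding unit eigenvector, signed so that $\sum_i(v_i)_+^2\ge1/2$.
\item If $\mu\le\Lambda^3\lambda$ or $t=T$, record $\wh\Gamma$ on $S\times S$ and return.
\item Let $u=\sqrt\mu\,v$, $s=\sqrt{\mu/m}$ and $\wh r_i=(|\wh G|_{ii})^{1/2}$.
For a threshold $u_0$, put
\[
S_-=\{i:u_i<u_0-\epsilon\wh r_i\},\quad S_+=\{i:u_i>u_0+\epsilon\wh r_i\},\quad S_0=S\setminus(S_-\cup S_+).
\]
Choose $u_0\in[s/4,s/2]$ to minimize $|S_0|$.
\item If $|S_0|>m/T$, record $\wh\Gamma$ on $S\times S$ and return.
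\item Record $\Fit(S_-,S_+,t,\lambda)$ on $S_-\times S_+$ and its transpose on $S_+\times S_-$.
Run the steps on $(S_-\cup S_0,t+1)$ and on $(S_+\cup S_0,t+1)$, skipping empty sets.
\end{enumerate}
Output the matrix $\Gamma$ whose entries are the first values recorded for them.
\end{algo}

We call the sets $S$ visited by the algorithm \emph{clusters}.
In step 6, each pair in $S\times S$ either lies within a child or joins $S_-$ to $S_+$, so every entry receives a value.
By step 5, the clusters at any one depth have total size at most $(1+1/T)^Tn\le3n$. Hence
\begin{equation}\label{eq:size}
\sum_{S}|S|\le3n\Lambda^3 .
\end{equation}
The margin in step 4 grows with $\wh r_i$, the estimated distance of node $i$ from the center of the cluster.
This is what allows us to treat positions with outliers at many scales.

\subsection{Choice of the trial values}

\begin{algo}[The estimator $\wh\Theta$]\label{alg:cv}\leavevmode
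\begin{enumerate}
\item Let $\bar M$ range over $\{0,\dots,\Lambda\}$ and $b\|X\|_\infty$ over $n^{-1/2}\mathbb Z\cap[-\Lambda,\Lambda]$, with $b=0$ if $X=0$.
For each pair compute two matrices $\Gamma$: the output of Algorithm \ref{alg:tree}, and the unsplit fit $\Fit([n],[n],1,\Lambda^5(ne^{\bar M})^{1/2})$.
Each gives a candidate $\big[\wt\Theta+[\Gamma]_{-\log\Lambda}^{\log\Lambda}\big]_{-2\Lambda}^0$.
\item Let $\mathcal V=\{(i,j):i<j,\ \xi_{ij}\ge N\}$. Select a candidate $\Theta$ that minimizes
\[
\Psi(\Theta)=\sum_{(i,j)\in\mathcal V}\big\{(1-A_{ij})\Theta_{ij}+A_{ij}e^{-\Theta_{ij}}\big\},
\]
and set $\wh\Theta_{ij}=\wh\Theta_{ji}=\Theta_{ij}$ for $(i,j)\in\mathcal V$.
\item Repeat steps 1 and 2 with the labels $\xi_{ij}+N$ modulo $2N$ to fill in the other pairs. Set $\wh\Theta_{ii}=0$.
\end{enumerate}
\end{algo}

Count a singular value decomposition of size $m$ as $O(m^3)$ operations.
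By \eqref{eq:size}, the total cost is $n^3\,\mathrm{polylog}(n)$ without a covariate and $n^{3.5}\,\mathrm{polylog}(n)$ with one.

\section{Theoretical results}\label{sec:theory}

\subsection{Error bounds}
Probabilities refer to the network and the random labels.

\begin{theorem}\label{thm:main}
Let $X$ be any symmetric matrix with zero diagonal, let $\Theta_\star\in\mathcal F(n,M,K,X)$, and let $\wh\Theta$ be the output of Algorithm \ref{alg:cv}.
The following hold with probability at least $1-n^{-2}$.
\begin{enumerate}
\item If $G_\star$ satisfies Assumption \ref{ass:dim}, then for a constant $C=C(K,\gamma)$,
\[
\fro{\wh\Theta-\Theta_\star}^2\le C(\log n)^{29+4\gamma}\min_{k\ge1}\big\{e^Mnk+n^2\delta_k^2(G_\star)\big\}.
\]
\item With or without Assumption \ref{ass:dim}, for a constant $C=C(K)$,
\[
\fro{\wh\Theta-\Theta_\star}^2\le C(\log n)^{15}\min_{k\ge1}\big\{e^Mnk+e^{M/2}\sqrt n\,\nuc{\bar G_k}\big\}.
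\]
\end{enumerate}
\end{theorem}

Part 1 is the main result.
Part 2 shows that the estimator also keeps the guarantee \eqref{eq:old}, up to logarithms, on all of $\mathcal F(n,M_1,K,X)$.
It does so with $M_2$ raised to $M_1$ and without the stable rank condition.
Inserting Lemma \ref{lem:kernel} into part 1, with $k=\lceil(ne^{-M})^{d/(2p+d)}\rceil$ in the case of (R2$_p$), gives the following.

\begin{corollary}\label{cor:kernel}
Consider model \eqref{eq:model} with arbitrary $z_1,\dots,z_n\in\mathcal Z$ and a Schoenberg kernel satisfying (R1).
Suppose that $P_{ij}\le1/2$ for $i\ne j$ and that $2\|\alpha_\star\|_\infty+\|\beta_\star X\|_\infty\le M$ in \eqref{eq:Theta}.
Under (R2), with probability at least $1-n^{-2}$,
\[
\fro{\wh\Theta-\Theta_\star}^2\le C\,e^Mn\,(\log n)^{29+d+8d/q}.
\]
Under (R2$_p$) and $e^M\le n$, the bound is $Cn^2(ne^{-M})^{-2p/(2p+d)}(\log n)^{29+8d/q}$.
The constants depend only on $d$, $q$, $K_0$, the diameter of $\mathcal Z$ and, in the second case, $p$.
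\end{corollary}

For every kernel in Lemma \ref{lem:examples}, the mis-specification term has thus disappeared.

\begin{remark}
The latent component is also estimated when it can be told apart from the covariate.
If $JXJ=0$, the error of $J\wh\Theta J$ for $G_\star$ is at most $\fro{\wh\Theta-\Theta_\star}$.
Otherwise, project $J\wh\Theta J$ onto the orthogonal complement of $JXJ$.
Since $|\langle G_\star,JXJ\rangle|\le Kn\op{JXJ}$, the squared error is at most $\fro{\wh\Theta-\Theta_\star}^2+K^2n^2\op{JXJ}^2/\fro{JXJ}^2$.
The last term is $O(e^Mn)$ if the stable rank of $JXJ$ is at least $ne^{-M}$.
\end{remark}

\subsection{Lower bounds}

\paragraph{Results for all estimators}
The first bound in Corollary \ref{cor:kernel} is optimal in both $n$ and $M$, up to the logarithmic factor, even if the kernel and the positions are known.

\begin{theorem}\label{thm:minimax}
Fix $X$ and $G\succeq0$ with $JG=G$ and $\max_iG_{ii}\le K$, and let $K+2\le M\le\log n$.
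Over the members of $\mathcal F(n,M,K,X)$ with this $G$, every estimator $\check\Theta$ has
$\sup\mathbb E\fro{\check\Theta-\Theta_\star}^2\ge c(K)\,e^Mn$.
\end{theorem}

\paragraph{Results for the convex approach}
For $X=0$, the estimator $\wh\Theta^{\rm cvx}$ of \cite{mama} minimizes
\[
\mathcal L(\Theta)=\sum_{i,j}\{\log(1+e^{\Theta_{ij}})-A_{ij}\Theta_{ij}\}+\lambda_n\Tr(G)
\]
over matrices \eqref{eq:Theta} with $G\succeq0$, $JG=G$ and $-M_1\le\Theta_{ij}\le-M_2$.

\begin{theorem}\label{thm:cvx}
Fix $d\ge1$ and $q\in(0,2)$.
Let $n$ be large, $M\ge3$, $ne^{-M}\ge\log n$, $M_1=M+3$ and $M_2=M-3$.
Take $X=0$, $\ell(x,y)=-\|x-y\|^q$ and $\alpha_\star=-(M/2)\one$.
There are positions in $[0,d^{-1/2}]^d$ such that, with probability at least $1-n^{-2}$, for all $\lambda_n\ge C_0\sqrt{ne^{-M}}$,
\[
\fro{\wh\Theta^{\rm cvx}-\Theta_\star}^2\ge c(d,q)\,e^Mn\,(ne^{-M})^{d/(2d+2q)} .
\]
Here $C_0$ is an absolute constant.
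The same lower bound holds for $\min_{k\ge1}\{e^Mnk+\fro{\bar G_k}^2\}$.
\end{theorem}

This example lies in the parameter space of \cite{mama} and is covered by Corollary \ref{cor:kernel}.
By the last assertion, the bound for projected gradient descent in their Theorem 4.4 loses the same factor for every fitting dimension.

\section{Discussion}\label{sec:discuss}

\paragraph{Logarithms and constants}
The powers of $\log n$ are large and have not been optimized.
The gain over \eqref{eq:old} is asymptotic, and it requires expected degrees above a power of $\log n$.
We make no claim about finite sample performance.
When $G_\star$ has exactly low rank and $M_1-M_2$ is bounded, \eqref{eq:old} is better than Theorem \ref{thm:main} by logarithmic factors.
It also allows $\max_iG_{ii}$ to grow with $n$, which we do not.

\paragraph{The covering assumption}
A planted partition model with $\sqrt n$ communities has $\delta_1=0$, because the first set of any separated pair lies in one community.
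The low-degree lower bound of Luo and Gao \cite{luo} is evidence that polynomial time methods cannot have squared error much below $n^{3/2}$ in that model.
We therefore do not expect that Assumption \ref{ass:dim} can simply be dropped from part 1 of Theorem \ref{thm:main}.

\paragraph{Other norms}
For $d\ge2$, kernels such as $-\|x-y\|_1$ satisfy the Schoenberg condition but are singular away from the diagonal.
Theorem \ref{thm:main} applies to them, but we do not obtain the parametric rate.

\section{Proofs of main theorems}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}
Constants $c,C$ depend only on $K$, and on $\gamma$ where Assumption \ref{ass:dim} is used.
We may round $M$ up to an integer.
The squared error never exceeds $n^2(2\Lambda+M+K)^2$.
This is at most $C\Lambda^7e^Mn$ if $n$ is bounded or $e^M>n/\Lambda^5$, as one sees by treating $M\le2\Lambda$ and $M>2\Lambda$ separately.
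So we assume that $n$ exceeds any constant that we need and that $e^M\le n/\Lambda^5$.
Then $\Theta_{\star,ij}\in[-2\Lambda,0]$ for $i\ne j$.

We study Algorithm \ref{alg:tree} with $\bar M=M$ and a grid value $b$ such that $\|(b-\beta_\star)X\|_\infty\le n^{-1/2}$.
Its target is
\[
\Gamma_\star=(\alpha_\star-\wt\alpha)\one^\top+\one(\alpha_\star-\wt\alpha)^\top+G_\star,
\qquad\text{for which}\qquad\|\wt\Theta+\Gamma_\star-\Theta_\star\|_\infty\le n^{-1/2}.
\]
For a cluster $S$ we use the symbols of Algorithm \ref{alg:tree} and put $\tau=\Lambda\lambda=\Lambda^6\sqrt{me^M}$.
Write $G_S=J(G_\star)_{S\times S}J=\Phi\Phi^\top$, with rows $\phi_i$ of $\Phi$, and let
\[
r_i=\|\phi_i\|,\qquad V=V(S)=\sum_{i\in S}r_i^2=\nuc{G_S}.
\]
The $\phi_i$ are Gram vectors of $G_\star$, centered at their mean over $S$.
So $\|\phi_i-\phi_j\|=d_{G_\star}(i,j)$, $r_i\le2\sqrt K$ and $V\le Km$.
Since the mean minimizes the sum of squared distances, $V(S')\le\sum_{i\in S'}r_i^2$ for $S'\subset S$.
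On $S\times S$, both $G_\star$ and $\Gamma_\star$ differ from $G_S$ by a matrix of the form $x\one^\top+\one x^\top$.

We need six lemmas. The first controls the pilot and the noise.

\begin{lemma}\label{lem:noise}
There is an event $\Omega$ of probability at least $1-n^{-3}$ on which $\|\Gamma_\star\|_\infty\le C$ and every cluster $S$ with $m>e^M$, at its depth $t$, satisfies
$\op{(Y^{(t)}-f(\Gamma_\star))_{S\times S}}\le\lambda/2$.
\end{lemma}

The next four lemmas are deterministic.
They are stated on $\Omega$, for a cluster $S$ at depth $t$ with $m>e^M$.

\begin{lemma}\label{lem:fit}
Let $I,I'\subset S$ and $(\Gamma_\star)_{I\times I'}=B+E+E'$, where $\operatorname{rank}(B)\le k'$ and $k'\ge1$.
Let $\Gamma=\Fit(I,I',t,\lambda)$.
Then, on this block,
\[
\fro{\Gamma-\Gamma_\star}^2\le C(k'\tau^2+\tau\nuc E+\Lambda^4\fro{E'}^2),\qquad
\op{f(\Gamma)-f(\Gamma_\star)}\le2\lambda .
\]
If $E'=0$, then also $\nuc{\Gamma-\Gamma_\star}\le C(k'\tau+\nuc E)$.
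\end{lemma}

\begin{lemma}\label{lem:cells}
Under Assumption \ref{ass:dim}, for $\theta\in(0,1/10]$, every subset of $\{i\in S:r_i>1/n\}$ can be partitioned into at most $C\Lambda\theta^{-\gamma}$ cells $I$ with $\diam(I)\le\theta\min_{i\in I}r_i$.
Moreover, $V\le C\Lambda\op{G_S}+1$.
\end{lemma}

\begin{lemma}\label{lem:progress}
Let Assumption \ref{ass:dim} hold and put $\Delta=\wh\Gamma-(\Gamma_\star)_{S\times S}$.
If $\mu\le\Lambda^2\tau$, then $\fro\Delta^2\le C\Lambda^3\tau^2$.
If $\mu>\Lambda^2\tau$, then
\begin{equation}\label{eq:signal}
1\le V\le C\Lambda\mu,\qquad\nuc{\wh G}\le C\Lambda\mu,\qquad\fro\Delta\le\mu/100 .
\end{equation}
In the latter case the sets in step 4 satisfy $|S_0|\le m/T$, and each $S'=S_\pm\cup S_0$ satisfies $|S'|V(S')\le(1-c/\Lambda)|S|V(S)$.
\end{lemma}

\begin{lemma}\label{lem:cross}
Under Assumption \ref{ass:dim}, if $S$ reaches step 6, then for every $k\ge1$,
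\[
\fro{\Fit(S_-,S_+,t,\lambda)-(\Gamma_\star)_{S_-\times S_+}}^2\le C\big(k\Lambda^{11+4\gamma}\tau^2+\Lambda^4m^2\delta_k^2\big).
\]
\end{lemma}

The last lemma concerns validation.
Let $\mathcal D(\Theta)^2=\sum_{(i,j)\in\mathcal V}(\Theta_{ij}-\Theta_{\star,ij})^2$.

\begin{lemma}\label{lem:cv}
With probability at least $1-n^{-3}$, the selected candidate $\Theta$ satisfies
$\mathcal D(\Theta)^2\le C\Lambda^3\{\mathcal D(\Theta')^2+e^Mn\}$
for every candidate $\Theta'$ with $\max_{i\ne j}|\Theta'_{ij}-\Theta_{\star,ij}|\le2\log\Lambda$.
\end{lemma}

\paragraph{Proof of Theorem \ref{thm:main}}
Work on $\Omega$.
If $\Theta'$ is the candidate built from a matrix $\Gamma$ with the present $b$ and $\bar M$, then for $i\ne j$,
\begin{equation}\label{eq:clip}
|\Theta'_{ij}-\Theta_{\star,ij}|\le\min\big\{|\Gamma_{ij}-\Gamma_{\star,ij}|+n^{-1/2},\ 2\log\Lambda\big\},
\end{equation}
because the two truncation intervals contain $\Gamma_{\star,ij}$ and $\Theta_{\star,ij}$, respectively.

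$1^\circ$ Suppose Assumption \ref{ass:dim} holds.
The product $|S|V(S)$ is at most $Kn^2$ at the root.
By Lemma \ref{lem:progress}, it contracts by $1-c/\Lambda$ at each split and is at least $1$ whenever $\mu>\Lambda^2\tau$.
Such clusters therefore have depth at most $C\Lambda^2<T$, and they pass step 5.
So a cluster that is not split has either $m\le e^M$ or $\mu\le\Lambda^2\tau$.
The squared error of its recorded block is at most $Cm^2\le Cme^M$ in the first case and $C\Lambda^3\tau^2$ in the second.
Lemma \ref{lem:cross} covers all other recorded blocks.
We sum over clusters, using $\tau^2=\Lambda^{12}me^M$ and \eqref{eq:size}.
The output of Algorithm \ref{alg:tree} then satisfies
\[
\fro{\Gamma-\Gamma_\star}^2\le C\big(\Lambda^{26+4\gamma}e^Mnk+\Lambda^7n^2\delta_k^2\big)\qquad\text{for all }k\ge1.
\]

$2^\circ$ For the unsplit fit, apply Lemma \ref{lem:fit} at the root with $k'=k+2$, $E=\bar G_k$ and $E'=0$. This gives
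\[
\fro{\Gamma-\Gamma_\star}^2\le C\Lambda^{12}\big(e^Mnk+e^{M/2}\sqrt n\,\nuc{\bar G_k}\big)\qquad\text{for all }k\ge1.
\]

By \eqref{eq:clip} and Lemma \ref{lem:cv}, these bounds, multiplied by $C\Lambda^3$, hold for the squared error of $\wh\Theta$ on $\mathcal V$.
The shifted labels have the same law, so the same is true on the other pairs.
The diagonal contributes at most $n(M+K)^2\le Ce^Mn$.
The total failure probability is at most $4n^{-3}\le n^{-2}$. \qed

\subsubsection{Proof of Lemma \ref{lem:noise}}
Write $\alpha=\alpha_\star$ and $Q_{ij}=\exp(\alpha_i+\alpha_j+bX_{ij})$.
Since $e^x/2\le\sigma(x)\le e^x$ for $x\le0$, we have $cQ_{ij}\le P_{ij}\le CQ_{ij}$ and $Q_{ij}\ge e^{-M-1}$ for $i\ne j$.
Therefore
\[
\mathbb ED_i\asymp e^{\alpha_i}\sum_{j\ne i}e^{\alpha_j}\asymp e^{\alpha_i}\sum_je^{\alpha_j}\ge ne^{-2\|\alpha\|_\infty},
\]
where the second step uses $e^{\alpha_i-\alpha_j}\le e^M\le n-1$.
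The summands of $D_i$ are independent and lie in $[0,2Ne^{\|bX\|_\infty}]$.
The ratio of $\mathbb ED_i$ to the length of this interval is at least $cne^{-M}/N\ge c\Lambda^2$.
By Chernoff's bound, all $D_i$ are within a factor $2$ of their means with probability at least $1-2ne^{-c\Lambda^2}$.
Then $\|\wt\alpha-\alpha\|_\infty\le C$, $\|\Gamma_\star\|_\infty\le C$, and $\wt\Theta_{ij}\le C$ for $i\ne j$.
The truncation in $f_{ij}(\Gamma_{\star,ij})$ is thus inactive, and for $i\ne j$,
\begin{equation}\label{eq:noise}
Y^{(t)}_{ij}-f_{ij}(\Gamma_{\star,ij})=e^{\alpha_i-\wt\alpha_i}\,\frac{A^{(t)}_{ij}-P_{ij}}{Q_{ij}}\,e^{\alpha_j-\wt\alpha_j}+O(n^{-1/2}).
\end{equation}
On $S\times S$, the remainders and the diagonal have operator norm at most $C\sqrt m$.
The two outer factors in \eqref{eq:noise} are bounded diagonal scalings.

Let $\pi_{ij}=\frac{2N}{2N-t}1\{\xi_{ij}\ge t\}\in[0,2]$, and split the middle factor as
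\[
\frac{A^{(t)}_{ij}-\pi_{ij}P_{ij}}{Q_{ij}}+\frac{(\pi_{ij}-1)P_{ij}}{Q_{ij}} .
\]
The second matrix has independent, centered and bounded entries.
By Lemma \ref{lem:conc}(ii), its blocks have norm at most $C\sqrt{m\Lambda}$ for all $S$ at once.
For the first matrix, condition on $1\{\xi_{ij}=t'\}$ and $A^{(t')}_{ij}$ for all pairs and all $t'<t$.
This fixes the clusters at depth $t$, of which there are at most $3n$.
The entries are conditionally independent and centered, and their absolute values and conditional variances are at most $CNe^M$.
Lemma \ref{lem:conc}(i) bounds the norm on a cluster with $m>e^M$ by
\[
C\big(\sqrt{mNe^M\Lambda}+Ne^M\Lambda\big)\le C\Lambda^4\sqrt{me^M}.
\]
The total is at most $C\lambda/\Lambda\le\lambda/2$.
A union bound over clusters and depths finishes the proof.

\subsubsection{Proof of Lemma \ref{lem:fit}}
Let $\Gamma^\circ$ be the minimizer of \eqref{eq:program}, $\Gamma'=B+E$ and $U=\Gamma^\circ-\Gamma'$.
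The loss is $1/\Lambda$-strongly convex, and $\fro{f(\Gamma_\star)-f(\Gamma')}\le\Lambda\fro{E'}$.
Comparing the objective at $\Gamma^\circ$ and $\Gamma'$ gives, on $\Omega$,
\[
\frac{\fro U^2}{2\Lambda}\le\frac\lambda2\nuc U+\Lambda\fro{E'}\fro U+\lambda(\nuc{\Gamma'}-\nuc{\Gamma^\circ}).
\]
Write $U=U_1+U_2$, where $U_2$ is the projection of $U$ onto the matrices whose row and column spaces are orthogonal to those of $B$.
Then $\nuc{B+U_2}=\nuc B+\nuc{U_2}$ and $\nuc{U_1}\le\sqrt{2k'}\fro U$. Hence
\[
\nuc{\Gamma'}-\nuc{\Gamma^\circ}\le2\nuc E+\nuc{U_1}-\nuc{U_2}\le2\nuc E+2\sqrt{2k'}\fro U-\nuc U .
\]
Combining the two displays, we get
$\fro U^2+\tau\nuc U\le4\tau\nuc E+(4\tau\sqrt{2k'}+2\Lambda^2\fro{E'})\fro U$.
This gives the Frobenius and nuclear norm bounds for $\Gamma^\circ$.
The optimality condition gives $\op{f(\Gamma^\circ)-Y^{(t)}}\le\lambda$, so $\op{f(\Gamma^\circ)-f(\Gamma_\star)}\le3\lambda/2$.

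The choice $k'=n$, $E=E'=0$ shows that $\fro{\Gamma^\circ}\le n^2$.
The map \eqref{eq:prox} fixes $\Gamma^\circ$.
It contracts the Frobenius distance by $1-\Lambda^{-2}$, because $\mathcal S_{\lambda/\Lambda}$ is nonexpansive and $0\le1-f_{ij}'/\Lambda\le1-\Lambda^{-2}$.
So $\fro{\Gamma-\Gamma^\circ}\le n^2e^{-\Lambda^2}\le1/n$, and all three bounds pass to $\Gamma$.

\subsubsection{Proof of Lemma \ref{lem:cells}}
The range $1/n<r_i\le2\sqrt K$ is covered by $C\Lambda$ dyadic shells $\{x<r_i\le2x\}$.
Each has diameter at most $4x$.
Applying Assumption \ref{ass:dim} with $\theta/4$ in each shell gives the partition.
Now take $\theta=1/10$, and in a cell $I$ let $j$ minimize $r_j$.
For $i\in I$ we have $\langle\phi_i,\phi_j/r_j\rangle\ge0.9r_j\ge0.8r_i$.
Thus $\sum_{i\in I}r_i^2\le2\op{G_S}$.
Sum this over the cells, and note that the nodes with $r_i\le1/n$ contribute at most $1$ to $V$.

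\subsubsection{Proof of Lemma \ref{lem:progress}}
Lemma \ref{lem:fit} with $k'=2$, $E=G_S$ and $E'=0$ gives
\begin{equation}\label{eq:slow}
\fro\Delta^2\le C\tau(\tau+V),\qquad\nuc\Delta\le C(\tau+V).
\end{equation}
Since $\wh G=G_S+J\Delta J$, we have $|\op{G_S}-\mu|\le\fro\Delta$.
By Lemma \ref{lem:cells}, $V\le C\Lambda(\mu+\tau+\sqrt{\tau V})$, and so $V\le C\Lambda\mu+C\Lambda^2\tau$.
If $\mu\le\Lambda^2\tau$, then \eqref{eq:slow} gives the first claim.
If $\mu>\Lambda^2\tau$, then $V\le C\Lambda\mu$, $\fro\Delta^2\le C\mu^2/\Lambda$, $\nuc{\wh G}\le V+\nuc\Delta$ and $V\ge\mu-\fro\Delta$.
This proves \eqref{eq:signal}.

Assume from now on that $\mu>\Lambda^2\tau$. Then $v\perp\one$, and
\begin{equation}\label{eq:score}
u=\frac{\wh Gv}{\sqrt\mu}=\Phi w+\frac{J\Delta v}{\sqrt\mu},\qquad\text{where }w=\frac{\Phi^\top v}{\sqrt\mu}\text{ and }\|w\|^2=\frac{v^\top G_Sv}{\mu}\le1.01 .
\end{equation}
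Note that $\sum_i\wh r_i^{\,2}=\nuc{\wh G}$.
The average of $|S_0|$ over $u_0\in[s/4,s/2]$ is at most
\[
\frac{8\epsilon}s\sum_i\wh r_i\le\frac{8\epsilon}s\big(m\nuc{\wh G}\big)^{1/2}\le C\epsilon m\sqrt\Lambda\le m/T,
\]
so the minimizing threshold has $|S_0|\le m/T$.

The entries of $u$ have mean $0$ and variance $s^2$.
By Cantelli's inequality, at least $m/17$ of them are below $s/4$.
Thus $|S_-|\ge m/20$.
The child $S_+\cup S_0$ has at most $0.95m$ nodes, and its value of $V$ is at most $V(S)$.

For the other child, note that $(u_i)_+\le s/2+\epsilon\wh r_i$ outside $S_+$. Therefore
\[
\sum_{i\notin S_+}(u_i)_+^2\le\big(\sqrt\mu/2+\epsilon\nuc{\wh G}^{1/2}\big)^2\le0.3\mu .
\]
By the choice of sign, $\sum_{i\in S_+}u_i^2\ge\mu/5$.
The last term of $u$ in \eqref{eq:score} has norm at most $\sqrt\mu/100$, so $\sum_{i\in S_+}r_i^2\ge\mu/6\ge cV/\Lambda$.
Hence $V(S_-\cup S_0)\le(1-c/\Lambda)V$.

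\subsubsection{Proof of Lemma \ref{lem:cross}}
We show that $(G_S)_{S_-\times S_+}$ consists of a few separated blocks and a remainder of small nuclear norm.
Let $\Delta$ be as in Lemma \ref{lem:progress} and let $\Xi=f(\wh\Gamma)-f(\Gamma_\star)$ on $S\times S$.
By the mean value theorem and Lemma \ref{lem:fit},
\begin{equation}\label{eq:Xi}
\Xi_{ij}=H_{ij}\Delta_{ij}\quad\text{with }H_{ij}\in[1/\Lambda,\Lambda],\qquad\op\Xi\le2\lambda .
\end{equation}
Since $\Delta$ is symmetric and $J\Delta J=\wh G-G_S$,
\begin{equation}\label{eq:additive}
\Delta=\wh G-G_S+a\one^\top+\one a^\top,\qquad a=\frac{\Delta\one}m-\frac{\one^\top\Delta\one}{2m^2}\one .
\end{equation}
The spectral decomposition of $\wh G$ gives $|\wh G_{ij}|\le\wh r_i\wh r_j$ and $|u_i|\le\wh r_i$.
Put $\eta=\epsilon/100$.

\medskip\noindent
$1^\circ$ \emph{Inaccurate rows.}
Call node $i$ inaccurate if $\|\Delta_{i*}\|>\eta\sqrt\mu\,(r_i+\wh r_i)$.
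Let $\nu=\eta^2\mu/(4\Lambda^4)$.
Let $\Pi$ project onto the span of $\one$, $a$, and all eigenvectors of $G_S$ and $\wh G$ whose eigenvalues exceed $\nu$ in absolute value.
By \eqref{eq:signal},
\[
\operatorname{rank}(\Pi)\le2+(V+\nuc{\wh G})/\nu\le C\Lambda^{13}.
\]
For a symmetric matrix $B$, the eigenvalues of absolute value at most $\nu$ contribute to $B_{i*}$ a vector of squared norm at most $\nu|B|_{ii}$.
By \eqref{eq:additive}, an inaccurate node therefore has
\[
\|\Delta_{i*}-\Delta_{i*}\Pi\|\le\sqrt\nu\,(r_i+\wh r_i)\le\|\Delta_{i*}\|/(2\Lambda^2).
\]
Together with \eqref{eq:Xi}, this yields
\[
\|\Xi_{i*}\Pi\|\,\|\Delta_{i*}\|\ge\langle\Xi_{i*},\Delta_{i*}\Pi\rangle
\ge\frac{\|\Delta_{i*}\|^2}\Lambda-\Lambda\|\Delta_{i*}\|\,\frac{\|\Delta_{i*}\|}{2\Lambda^2}=\frac{\|\Delta_{i*}\|^2}{2\Lambda}.
\]
Summing over the inaccurate nodes, we find
\[
\eta^2\mu\sum r_i^2\le\sum\|\Delta_{i*}\|^2\le4\Lambda^2\fro{\Xi\Pi}^2\le16\tau^2\operatorname{rank}(\Pi).
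\]
Let $\mathcal B$ consist of the inaccurate nodes and the nodes with $r_i\le1/n$.
Since $V\le C\Lambda\mu$ and $V\le Kn$,
\begin{equation}\label{eq:bad}
V\sum_{i\in\mathcal B}r_i^2\le C\Lambda^{22}\tau^2 .
\end{equation}

\medskip\noindent
$2^\circ$ \emph{Undetected outliers.}
Let $\mathcal H=\{i\in S\setminus\mathcal B:r_i\ge\max(s,10\wh r_i)\}$.
Partition $\mathcal H$ by Lemma \ref{lem:cells} with $\theta=1/10$.
Fix a cell $I$ and let $x=\min_{i\in I}r_i$, so that $s\le x\le r_i\le1.1x$ on $I$.
For $i,j\in I$,
\[
(G_S)_{ij}=\tfrac12\big(r_i^2+r_j^2-\|\phi_i-\phi_j\|^2\big)\ge0.99x^2,\qquad|\wh G_{ij}|\le0.02x^2,
\]
and, because $i$ is not inaccurate,
\[
|a_i|\le\frac{\|\Delta_{i*}\|}{\sqrt m}+\frac{\fro\Delta}{2m}\le1.1\eta sr_i+\frac{s^2}{200}\le0.02x^2 .
\]
By \eqref{eq:additive}, $\Delta_{ij}\le-x^2/2$ on $I\times I$, and so $\Xi_{ij}\le-x^2/(2\Lambda)$ there.
Testing $\Xi$ on the indicator vector of $I$ gives $|I|x^2/(2\Lambda)\le2\lambda$.
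Thus $\sum_{i\in I}r_i^2\le5\tau$, and
\begin{equation}\label{eq:hidden}
\sum_{i\in\mathcal H}r_i^2\le C\Lambda\tau .
\end{equation}

\medskip\noindent
$3^\circ$ \emph{Close pairs across the split.}
We claim that if $i\in S_-\setminus\mathcal B$, $j\in S_+\setminus\mathcal B$ and $\|\phi_i-\phi_j\|\le\eta r_i$, then both $i$ and $j$ lie in $\mathcal H$.
Indeed, $0.99r_i\le r_j\le1.01r_i$.
The margins in step 4 and \eqref{eq:score} give
\[
100\eta(\wh r_i+\wh r_j)<u_j-u_i\le\|w\|\,\|\phi_i-\phi_j\|+\frac{\|\Delta_{i*}\|+\|\Delta_{j*}\|}{\sqrt\mu}\le3.02\,\eta r_i+\eta(\wh r_i+\wh r_j).
\]
So $\wh r_i+\wh r_j\le r_i/30$.
Also $\wh r_j\ge u_j>s/4$, whence $r_i\ge7s$.
The claim follows.

\medskip\noindent
$4^\circ$ \emph{Decomposition of the block.}
Partition $S_-\setminus\mathcal B$ by Lemma \ref{lem:cells} with $\theta=\eta/(K+1)$.
There are at most $C\Lambda^{1+4\gamma}$ cells.
For each cell $I$, divide $S_+\setminus\mathcal B$ into
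\[
I_{\rm far}=\{j\in S_+\setminus\mathcal B:d_{G_\star}(I,\{j\})>K\diam(I)\}
\]
and the rest, $I_{\rm near}$.
If $i\in I$ and $j\in I_{\rm near}$, then $\|\phi_i-\phi_j\|\le(K+1)\diam(I)\le\eta r_i$.
By $3^\circ$, $I\times I_{\rm near}\subset\mathcal H\times\mathcal H$.

For any $I,I'\subset S$, the factorization $G_S=\Phi\Phi^\top$ gives
\[
\nuc{(G_S)_{I\times I'}}\le\Big(\sum_{i\in I}r_i^2\Big)^{1/2}\Big(\sum_{j\in I'}r_j^2\Big)^{1/2}.
\]
Let $E$ be the matrix on $S_-\times S_+$ that equals $G_S$ on the rows and columns in $\mathcal B$ and on all blocks $I\times I_{\rm near}$, and is zero elsewhere.
By \eqref{eq:bad} and \eqref{eq:hidden},
\[
\nuc E\le C\Lambda^{11}\tau+C\Lambda^{2+4\gamma}\tau .
\]
The remaining entries form the disjoint blocks $I\times I_{\rm far}$, and each nonempty one is separated.
By \eqref{eq:delta}, $G_S$ is on such a block within squared Frobenius distance $|I||I_{\rm far}|\delta_k^2$ of a matrix of rank at most $k+2$.
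Consequently $(\Gamma_\star)_{S_-\times S_+}=B+E+E'$ with $\operatorname{rank}(B)\le Ck\Lambda^{1+4\gamma}$ and $\fro{E'}^2\le m^2\delta_k^2$.
Lemma \ref{lem:fit} now gives the result.

\subsubsection{Proof of Lemma \ref{lem:cv}}
Condition on all labels and on the $A_{ij}$ with $\xi_{ij}<N$.
The candidates, at most $n$ in number, are then fixed, and the $A_{ij}$ on $\mathcal V$ keep their original law.
For a candidate $\Theta$, write $\Delta=\Theta-\Theta_\star$ and $\mathcal D=\mathcal D(\Theta)$, so that $|\Delta_{ij}|\le2\Lambda$ on $\mathcal V$.
With $\zeta_{ij}=1-A_{ij}/P_{ij}$ and $g(x)=e^{-x}-1+x$, direct calculation gives
\begin{equation}\label{eq:excess}
\Psi(\Theta)-\Psi(\Theta_\star)=\sum_{\mathcal V}\zeta_{ij}\Delta_{ij}+\sum_{\mathcal V}(1-P_{ij})(1-\zeta_{ij})g(\Delta_{ij}).
\end{equation}
The $\zeta_{ij}$ are independent and centered, with absolute values and variances at most $Ce^M$.
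By Bernstein's inequality, with probability at least $1-n^{-3}$, every candidate satisfies
\[
\Big|\sum_{\mathcal V}\zeta_{ij}\Delta_{ij}\Big|+\Big|\sum_{\mathcal V}\zeta_{ij}\Delta_{ij}^2\Big|
\le C\big(\Lambda^{3/2}e^{M/2}\mathcal D+\Lambda^3e^M\big)\le\frac{\mathcal D^2+e^Mn}{\Lambda^2}.
\]
Now $1-\zeta_{ij}\ge0$, $\frac12\le1-P_{ij}\le1$, and $x^2/(2+|x|)\le g(x)\le e^{|x|}x^2/2$.
So \eqref{eq:excess} is at least $\mathcal D^2/(10\Lambda)-e^Mn$ for every candidate.
It is at most $2\Lambda^2(\mathcal D^2+e^Mn)$ for a candidate with $|\Delta_{ij}|\le2\log\Lambda$ on $\mathcal V$.
The lemma follows because the selected candidate minimizes $\Psi$.

\subsection{Proof of Theorem \ref{thm:minimax}}
For $\omega\in\{0,1\}^n$, define $\Theta_\omega$ by $\beta=0$ and $\alpha_i=-M/2+h\omega_i$, where $h^2=e^{M-K-2}/n\le1$.
These matrices lie in the class, and their entries are at most $K+2-M$.
Changing one coordinate of $\omega$ moves $n-1$ logits by $h$.
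The Kullback--Leibler divergence is then at most $nh^2e^{K+2-M}/2=1/2$, and the total variation distance is at most $1/2$.
By Assouad's lemma \cite[Theorem 2.12]{tsybakov}, every estimator of $\omega$ has worst case expected Hamming error at least $\frac n2(1-\frac12)=n/4$.
Let $\check\omega$ minimize $\fro{\check\Theta-\Theta_{\omega}}$. Then
\[
4\fro{\check\Theta-\Theta_\omega}^2\ge\fro{\Theta_{\check\omega}-\Theta_\omega}^2\ge2nh^2\|\check\omega-\omega\|_1 .
\]
The worst case risk is therefore at least $n^2h^2/8$. \qed

\subsection{Proof of Theorem \ref{thm:cvx}}
Here constants depend on $d$ and $q$.

$1^\circ$ \emph{The configuration.}
Let $k_0=\lfloor(ne^{-M})^{1/(2d+2q)}\rfloor^d$, so that $2\le k_0\le n$.
Take a cubic grid of $k_0$ sites $x_a$ in $[0,d^{-1/2}]^d$ with spacing $h=d^{-1/2}k_0^{-1/d}$.
Place all nodes at these sites, with at least $n/(2k_0)$ at each.
Then $\max_iG_{\star,ii}\le2$.
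Let $\Pi_1$ project onto the vectors that are constant on the nodes of each site, and let $\Pi=\Pi_1-\one\one^\top/n$.
Thus $\Pi$ has rank $k_0-1$ and $G_\star=\Pi G_\star\Pi$.

We need an eigenvalue bound of the type proved by Ball \cite{ball}, and we give a direct argument.
Let $\psi_{y,r}(x)=(1-\|x-y\|/r)_+$. Then
\[
\|x-x'\|^q=c\int_0^\infty\!\!\int_{\mathbb R^d}\big(\psi_{y,r}(x)-\psi_{y,r}(x')\big)^2dy\;r^{q-d-1}dr .
\]
Indeed, the inner integral is at most $Cr^d\min(1,\|x-x'\|^2/r^2)$, so the double integral is finite.
It is also invariant under rigid motions and homogeneous of degree $q$.
If $\sum_at_a=0$, it follows that
\[
-\sum_{a,a'}t_at_{a'}\|x_a-x_{a'}\|^q=2c\int_0^\infty\!\!\int\Big(\sum_at_a\psi_{y,r}(x_a)\Big)^2dy\;r^{q-d-1}dr\ge c'h^q\sum_at_a^2 .
\]
For the inequality, keep only $r<h/2$, where the summands have disjoint supports in $y$.
Apply this with $t_a$ equal to the sum, over the nodes at site $a$, of a vector in the range of $\Pi$.
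We obtain $G_\star\succeq cnk_0^{-1-q/d}\,\Pi$, and hence
\begin{equation}\label{eq:eig}
G_\star\succeq\mu_0\Pi,\qquad\mu_0=c_1\sqrt{ne^M},
\end{equation}
for some $c_1\in(0,1/16]$.
In particular $\fro{\bar G_k}^2\ge(k_0-1-k)_+\mu_0^2$, which proves the last assertion of the theorem.

$2^\circ$ \emph{The estimator.}
Let $P=\sigma(\Theta_\star)$, including the diagonal.
By Lemma \ref{lem:lr}, for an absolute constant $C_0\ge1$, with probability at least $1-n^{-2}$ we have $\op{A-P}\le\frac12C_0\sqrt{ne^{-M}}\le\lambda_n/2$.
By \eqref{eq:eig}, $0\preceq G_\star-\mu_0\Pi\preceq G_\star$.
So $\Theta_\star-\mu_0\Pi$ is feasible, and both it and $\Theta_\star$ have entries in $[-M-2,-M+2]$.
On this interval $\sigma'\le8e^{-M}$. Taylor's formula gives
\begin{equation}\label{eq:gain}
\mathcal L(\Theta_\star-\mu_0\Pi)-\mathcal L(\Theta_\star)\le(k_0-1)\Big(\frac{\lambda_n\mu_0}2+4e^{-M}\mu_0^2-\lambda_n\mu_0\Big)\le-\frac{(k_0-1)\lambda_n\mu_0}4 .
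\end{equation}

Let $\Delta=\wh\Theta^{\rm cvx}-\Theta_\star$ and $\Delta_2=(I_n-\Pi_1)\Delta(I_n-\Pi_1)$.
The matrix $I_n-\Pi_1$ annihilates $\one$ and $G_\star$, so $\Delta_2$ is a compression of the fitted latent matrix and is positive semi-definite.
Since $\Delta-\Delta_2$ has rank at most $2k_0$, we have $\nuc\Delta\le\Tr(\Delta_2)+\sqrt{2k_0}\fro\Delta$.
The trace of the latent matrix changes by
\[
\Tr(J\Delta J)=\Tr(\Delta_2)+\Tr(\Pi\Delta)\ge\Tr(\Delta_2)-\sqrt{k_0}\fro\Delta .
\]
By convexity of the logistic loss,
\[
\mathcal L(\wh\Theta^{\rm cvx})-\mathcal L(\Theta_\star)\ge-\frac{\lambda_n}2\nuc\Delta+\lambda_n\Tr(J\Delta J)\ge-2\lambda_n\sqrt{k_0}\fro\Delta .
\]
The left side is at most that of \eqref{eq:gain}.
So $\fro\Delta\ge(k_0-1)\mu_0/(8\sqrt{k_0})$, and $\fro\Delta^2\ge ce^Mnk_0$, as claimed. \qed

\subsection{Additional technical lemmas}

\begin{lemma}\label{lem:conc}
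Let $W$ be a symmetric $n\times n$ matrix with zero diagonal.
Suppose its entries above the diagonal are independent and centered, with absolute values at most $B$ and variances at most $\varsigma^2$.
For an absolute constant $C$, each of the following has probability at least $1-n^{-6}$:
\begin{itemize}
\item[(i)] for a fixed $S$, $\op{W_{S\times S}}\le C(\varsigma\sqrt{|S|\log n}+B\log n)$;
\item[(ii)] for all $S$ simultaneously, $\op{W_{S\times S}}\le CB\sqrt{|S|\log n}$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $m=|S|$.
The matrix Bernstein inequality \cite[Theorem 1.4]{tropp} gives
\[
\mathbb P(\op{W_{S\times S}}\ge y)\le2m\exp\{-y^2/(2m\varsigma^2+2By/3)\},
\]
which implies (i).
For (ii), $\op{W_{S\times S}}$ is at most twice the maximum of $|x^\top W_{S\times S}x|$ over a $1/4$-net of the unit sphere with at most $9^m$ points.
By Hoeffding's inequality, each such value exceeds $By$ with probability at most $2e^{-y^2/4}$.
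Take $y=C\sqrt{m\log n}$ and a union bound over the net, over the at most $n^m$ sets of size $m$, and over $m$.
\end{proof}

\begin{lemma}[{\cite[Theorem 5.2]{lei}}]\label{lem:lr}
Let $A$ be the adjacency matrix of a graph with independent edges, and let $D\ge\max\{n\max_{ij}\mathbb EA_{ij},\log n\}$.
Then $\op{A-\mathbb EA}\le C\sqrt D$ with probability at least $1-n^{-2}$, for an absolute constant $C$.
\end{lemma}

\appendix
\section{Proofs of results for kernels}

\subsection{Proof of Lemma \ref{lem:kernel}}
Centering does not change $L_{ii}+L_{jj}-2L_{ij}$.
So (R1) says that $d_G(i,j)^2$ is within a factor $K_0$ of $\|z_i-z_j\|^q$.
The Gram vectors of $G$ have mean zero, so $G_{ii}\le\max_jd_G(i,j)^2\le C$.
A set of nodes of diameter $D$ has positions in a cube of side $(K_0D^2)^{1/q}$.
This cube can be cut into at most $C\theta^{-2d/q}$ cubes of Euclidean diameter at most $(\theta^2D^2/K_0)^{1/q}$.
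This proves Assumption \ref{ass:dim} for all large $K$.

Let $(I,I')$ be separated, and let $x_0$ be the position of a node of $I$.
For $j\in I'$, put $R_j=\|x_0-z_j\|/K_0>0$.
If $K$ is large enough, then for all $i\in I$ and $j\in I'$,
\[
\|z_i-x_0\|\le(K_0/K)^{2/q}\|x_0-z_j\|\le R_j/2 .
\]

Under (R2), Cauchy's estimates bound the Taylor coefficient of $\ell(\cdot,z_j)$ at $x_0$ with multi-index $\kappa$ by $K_0R_j^{-|\kappa|}$.
Keep the terms with $\max_a\kappa_a<h$.
This approximates $L_{I\times I'}$ by a matrix of rank at most $h^d$, with entrywise error at most $K_0d\,2^{d-h}$.
The error is at most $1/n$ for some $h\le C\log n$.

Under (R2$_p$), cut the cube $\{\|x-x_0\|_\infty\le\min_jR_j/2\}$ into $h^d$ equal cubes.
On each, use the Taylor polynomial of degree $p-1$ at its center.
This gives rank at most $Ch^d$ and entrywise error at most $Ch^{-p}$.

In both cases $G-L$ has rank at most $2$, and the claims follow.
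For bounded $k$ in the second claim, use $\delta_k\le K$.

\subsection{Proof of Lemma \ref{lem:examples}}
The exponential, Gaussian and inner product kernels are positive semi-definite.
The functions $\|x-y\|^q$ with $0<q\le2$ \cite{schoenberg} and the hyperbolic distance \cite{faraut} are conditionally negative definite.
This gives the Schoenberg condition.
Condition (R1) is immediate for $-\|x-y\|^q$.
On the stated sets it holds with $q=1$ for the exponential and hyperbolic kernels, and with $q=2$ for the other two.

For (R2), the inner product is a polynomial in $x$.
Each other kernel in part 1 is $F(\sum_a(x_a-y_a)^2)$, where $F$ is holomorphic on the open right half-plane and bounded on its bounded subsets.
If $x\in\mathbb C^d$ and $\|x-x_0\|_\infty<\|x_0-y\|/K_0$ with $K_0$ large, then $\sum_a(x_a-y_a)^2$ is within relative error $1/10$ of $\|x_0-y\|^2$.
It therefore stays in a bounded subset of that half-plane, which proves (R2).
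The hyperbolic distance is $2\operatorname{arsinh}\sqrt\chi$, where
\[
\chi=\frac{\sum_a(x_a-y_a)^2}{(1-\sum_ax_a^2)(1-\|y\|^2)} .
\]
For large $K_0$, depending on the compact set, the denominator is also within relative error $1/10$ of its value at $x_0$.
So $\chi$ is bounded and has positive real part, and the same argument applies.

\end{document}
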